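\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pmax}{\textsc{Max}}
\newcommand{\pmin}{\textsc{Min}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nxt}{\operatorname{next}}

\title[Strategy Stealing]{Strategy Stealing for Symmetric Stochastic Mean
Payoff Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a finite perfect information stochastic game that is symmetric
under exchanging the players, and a player who is never shown the rewards.
We prove that the least expected loss that he can guarantee over $T$ moves,
for all initial states and all rewards in $[-1,1]$, is either bounded, or of
order $\sqrt T$, or equal to~$T$, according to the graph of the game. A
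single strategy, which does not know the transitions either, always attains
this order. In the first two cases, which cover all ergodic symmetric games,
it is optimal for the mean payoff. In the first case a fixed deterministic
finite automaton does as well. This case contains the games by which Mamino
proved strategy recovery to be as hard as solving, and so we confirm his
suggestion that they can be played optimally by strategy stealing.
\end{abstract}

\maketitle

The games in this paper are finite and have perfect information. An
\emph{arena} consists of a finite set $S$ of states, each owned by \pmax\ or
by \pmin, a finite non-empty set $A(s)$ of actions for each state~$s$, and a
probability distribution $p(\cdot\mid s,a)$ on $S$ for each \emph{move}
$(s,a)$ with $a\in A(s)$. The triples $(s,a,u)$ with $p(u\mid s,a)>0$ are the
\emph{transitions}, and they form the \emph{graph} of the arena. A
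\emph{reward} is a real function $r$ on the moves, and a game is an arena
together with a reward.

At time $t=0,1,\dotsc$ the owner of the current state $s_t$ makes a move
$e_t=(s_t,a_t)$, and $s_{t+1}$ is drawn from $p(\cdot\mid e_t)$. A
\emph{strategy} chooses the action, possibly at random, as a function of the
past moves and the current state. It is \emph{pure} if it does not randomize,
and \emph{positional} if in addition it looks only at the current state. Put
\[
R_T=\sum_{t<T}r(e_t).
\]
\pmax\ maximizes, and \pmin\ minimizes, the expectation of the \emph{mean
payoff} $\liminf R_T/T$. Every state has a value, and each player has a
positional strategy that is \emph{optimal}, meaning that it guarantees the
value from every initial state \cite{Gil57,LL69}.

Andersson and Miltersen \cite{AM09} asked whether optimal strategies are easy
to recover from the values. Mamino \cite{Mam15} showed that, for positional
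strategies, this is as hard as solving the game; Dorfman and Zwick
\cite{DZ26} have done the same for deterministic games. Mamino's proof chains
a game to a copy of itself in which the players are exchanged, so that all
values become~$0$. He closes by suggesting that, if general strategies are
allowed, this symmetry might let one play optimally by stealing the
opponent's strategy. A polynomial time algorithm for solving the games has
since been announced (see the account in \cite{ACIT26}), but an algorithm
must be given the game. We show that a player who steals needs neither the
rewards nor the transitions, and we determine when stealing is possible and
what it costs.

An arena is \emph{symmetric} if it comes with an involution $s\mapsto s^*$
that exchanges the owners and satisfies
\[
A(s^*)=A(s),\qquad p(u^*\mid s^*,a)=p(u\mid s,a).
\]
We write $(s,a)^*=(s^*,a)$, and we call a set $X$ of states or of moves
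symmetric if $X^*=X$. A symmetric game is a symmetric arena with an
\emph{antisymmetric} reward, that is, one with $r(e^*)=-r(e)$. The
\emph{signature} of the arena is the list of its states, their owners, their
actions, and the involution. It does not say where any action leads.

The \emph{loss} $L(\sigma,T)$ of a strategy $\sigma$ of \pmax\ is the
supremum of $-\E R_T$ over all initial states, all strategies of \pmin, and
all antisymmetric rewards with values in $[-1,1]$. Thus \pmin\ knows
everything, while \pmax\ does not even see what he is being paid. We say that
$\sigma$ \emph{draws} if $R_T/T\to0$ almost surely for every initial state,
strategy of \pmin, and antisymmetric reward. In that case the mirror image of
$\sigma$ does the same for \pmin. Hence all values are $0$, and $\sigma$ is
optimal for all antisymmetric rewards at once.

\begin{theorem}\label{main}
For every signature there are two pure strategies $\sigma_1$ and $\sigma_2$
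of \pmax, the first implemented by a finite automaton, such that every
symmetric arena with this signature falls in exactly one of the following
cases.
\begin{enumerate}
\item[(i)] Both $\sigma_1$ and $\sigma_2$ draw, and their losses are bounded
independently of~$T$.
\item[(ii)] The strategy $\sigma_2$ draws and $L(\sigma_2,T)=O(\sqrt T)$,
while $\inf_\sigma L(\sigma,T)=\Omega(\sqrt T)$. No finite memory strategy,
even a randomized one designed for the arena, is optimal for all
antisymmetric rewards.
\item[(iii)] Some antisymmetric reward gives one state the value $-1$ and
another the value~$1$, and $L(\sigma,T)=T$ for every $\sigma$.
\end{enumerate}
The case depends only on the graph of the arena. The implied constants depend
on the arena.
\end{theorem}

In particular $\sigma_2$ is optimal in every symmetric game whose arena is
ergodic in the sense of \cite{BEGM10}, namely such that, whatever the reward,
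all states have the same value. We will see that Mamino's games are in
case~(i). So is an arbitrary game, if after each move the players swap seats
with a fixed probability strictly between $0$ and~$1$.

The obvious way to steal is to repeat, at each position, the last choice that
the opponent made there. This does not work. Consider three positions
$x,y,z$ and two seats, a payer and a payee. A hand starts at $x$, where the
payer moves to $y$ or to~$z$. At $y$ the payee ends the hand or moves
to~$z$. At $z$ the payee takes $0$ or $1$ from the payer, and the hand ends.
The players swap seats after each hand. Let the opponent of the imitator
begin as the payer, and make the following choices in six successive hands:
go to $y$; go to $z$ and take~$0$; go to $y$; end at $y$; go to $z$;
take~$1$. If he repeats this cycle, then from the second cycle on he collects
$1$ per cycle and pays nothing.

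Playing without seeing the rewards was studied by Feldman, Kalai and
Tennenholtz \cite{FKT10}, who obtained loss $O(\sqrt T)$ in repeated
symmetric matrix games. Ablin and Cohen \cite{AC25} extended this, with a
matching lower bound, to episodic games with unknown transitions in which
every state is a symmetric matrix game, and to classes that reduce to these.
Duersch, Oechssler and Schipper \cite{DOS14} found that in a repeated
symmetric matrix game tit-for-tat has bounded loss precisely when the game
has an exact potential. In these models moves are simultaneous and each stage
is fair by itself. Here the symmetry relates different states, and the
opponent has a say in how often each of them is visited. Blackwell's
approachability \cite{Bla56}, in its versions for stochastic games
\cite{SS93,Mil06}, also yields strategies that serve many rewards at once,
but these use the transition probabilities and unbounded memory. For finite
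combinatorial games played once, Bodwin and Grossman \cite{BG20} showed that
a strategy whose existence follows from a stealing argument can be
PSPACE-hard to find.

The proof has three parts. First we split the play, as it unfolds, into
finitely many threads, in each of which \pmin\ appears to use a fixed
positional strategy. Then we show how to answer one positional strategy
without knowing the arena, and we run a separate copy of the answer in each
thread. Lastly we prove the lower bounds. The following definition sorts the
arenas into the three cases.

\begin{definition}
A \emph{policy} $\pi$ chooses an action $\pi(s)=\pi(s^*)$ for each pair of
mirror states. Let $P_\pi$ be the Markov chain in which both players
follow~$\pi$. Let $G_\pi$ be the graph formed by all the transitions from
states of \pmax, and by the transitions of $\pi$ from states of \pmin. A
\emph{trap} of $\pi$ is a strongly connected component of $G_\pi$ that no
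edge of $G_\pi$ leaves. A symmetric arena is \emph{balanced} if, for every
$\pi$, every trap of $\pi$ contains a symmetric recurrent class of~$P_\pi$.
It is \emph{weakly balanced} if, for every $\pi$, every trap $B$ of $\pi$
meets~$B^*$.
\end{definition}

The chain $P_\pi$ commutes with the involution, so each of its recurrent
classes is either symmetric or disjoint from its mirror image. If $B$ is a
trap, then $B$, $B^*$ and $B\cap B^*$ are closed under~$P_\pi$. Therefore, in
a weakly balanced arena, every trap contains two recurrent states $c$
and~$c^*$ of~$P_\pi$.

If every $P_\pi$ has only one recurrent class, then the arena is balanced.
This holds for the games of \cite{Mam15}, where every move has a positive
probability of jumping to the initial state of the other copy. Random
swapping of seats also gives a balanced arena: one can go round any cycle and
come back in either seat, so all recurrent classes are symmetric. For an
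arena that is only weakly balanced, let the players take turns naming a bit,
and let the state record the last bit and whose turn it is. Every trap
contains both states of \pmin\ and a state of \pmax. However, the policy of
negating the last bit has two recurrent classes, which the involution
exchanges.

We now define the threads. Let $m_1,\dotsc,m_n$ be the states of \pmin, and
identify a policy $\pi$ with the word $\pi_1\dotsm\pi_n$, where
$\pi_i=\pi(m_i)$. \pmax\ keeps a table with an entry $\nxt(w)\in A(m_i)$ for
every $i$ and every word $w\in A(m_1)\times\dotsb\times A(m_{i-1})$.
Initially each entry is the first available action. The \emph{current policy}
is read from the table by the recursion
\[
\pi_i=\nxt(\pi_1\dotsm\pi_{i-1}).
\]
When \pmin\ plays $b$ at $m_i$, \pmax\ overwrites
$\nxt(\pi_1\dotsm\pi_{i-1})$ with $b$ and reads the current policy again. The
first $i-1$ letters stay as they were, the $i$-th becomes $b$, and the later
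ones may change. The table is not modified otherwise. The \emph{label} of a
move is the current policy after this update, and \emph{thread} $\pi$ is the
subsequence of the moves labelled~$\pi$. Note that \pmax\ knows the label of
his own move before choosing it, and that the label of any move is fixed
before the next state is drawn.

\begin{lemma}\label{threads}
In every play, all moves of \pmin\ in thread $\pi$ follow~$\pi$. Moreover the
thread is a path: each of its moves, except the first, starts at the state to
which the previous move of the thread led.
\end{lemma}

The argument unrolls the splitting of a play at one state, which is familiar
from proofs of positional determinacy \cite{GZ05,Kop06,CD16,GK23}. What
matters to us is that it uses only the signature.

\begin{proof}
The first claim holds by construction. Call a move a $w$-move if its label
begins with~$w$. We show by induction on the length of $w$ that the $w$-moves
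form a path. This is clear for the empty word. Assume it for a word $w$ of
length $i-1$.

The entry $\nxt(w)$ is overwritten only at $w$-moves that start at~$m_i$.
So, if the labels of two consecutive $w$-moves differ in the $i$-th letter,
then the second move starts at~$m_i$. Now let $e$ and $e'$ be consecutive
$wb$-moves. If no $w$-move lies between them, we apply the induction
hypothesis. Otherwise both $e'$ and the $w$-move following $e$ start
at~$m_i$, and by the induction hypothesis $e$ led to~$m_i$.
\end{proof}

Within thread $\pi$, \pmax\ would like simply to follow~$\pi$. This is fair
once the thread is in a symmetric recurrent class of $P_\pi$, so he searches
for such a class. If there is none, he must share his time between a class
and its mirror image. Travelling between them may be costly, so he stays
longer and longer in each, as is usual with multiple mean payoffs
\cite{BBCFK11}. The rules below do both things without being told the graph.

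Fix~$\pi$. \pmax\ records the set $H$ of the transitions seen so far in the
thread. Let $H_\pi$ be the graph of those of the form $(s,\pi(s),u)$, and let
$C_H(s)$ be the set of states reachable from $s$ in~$H_\pi$. The state $s$ is
\emph{settled} if it has an outgoing edge in $H_\pi$ and $C_H(s)$ is strongly
connected in~$H_\pi$. It is \emph{safe} if it is settled and $C_H(s)$ is
symmetric. Notice that if $s$ is safe then so is every state of $C_H(s)$. At
each of his states, \pmax\ also keeps a pointer that runs cyclically through
the actions.

\begin{definition}
In an \emph{ordinary move} at a state $s$ of \pmax, he plays $\pi(s)$ if $s$
is safe; otherwise he plays the action under the pointer and advances the
pointer. At a state $s$ of \pmin, the ordinary move is $(s,\pi(s))$.

\emph{Rule~1} divides the thread into \emph{rounds}, each consisting of one
ordinary move.

\emph{Rule~2} also keeps a counter $k(s)$ for every state, initially~$0$. If
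a round starts at a state $s$ that is settled and not safe, and
$k(s)\le k(s^*)$, then \pmax\ increases $k(s)$ by one and \emph{waits}. This
means that he follows $\pi$, leaving the pointers alone, until either the
thread has returned to $s$ exactly $k(s)$ times or a new transition has been
added to~$H$. With or without a wait, the round then ends with one ordinary
move.

For $j=1,2$, the strategy $\sigma_j$ maintains the table and applies Rule~$j$
in each thread, with a separate memory for each.
\end{definition}

Both strategies are pure and depend only on the signature, and $\sigma_1$ has
finite memory.

In the next two lemmas we look at one thread in isolation, so \pmin\ follows
$\pi$ forever. A \emph{configuration} consists of the current state, the set
$H$, and the pointers. Under ordinary moves the configurations form a finite
Markov chain~$Q$. Since $H$ never shrinks, it is constant on each recurrent
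class of~$Q$.

\begin{lemma}\label{classes}
Let $V$ be the set of states occurring in a recurrent class of~$Q$. Then one
of the following holds.
\begin{enumerate}
\item[(a)] $V$ is a symmetric recurrent class of $P_\pi$, and all its states
are safe.
\item[(b)] $V$ is a trap containing no symmetric recurrent class of $P_\pi$,
and none of its states is safe. The set $H$ contains all transitions of
$G_\pi$ from $V$, and a state of $V$ is settled if and only if it is
recurrent for~$P_\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $H$ is constant on the class, it contains every transition of every move
played in the class. Suppose that some $s\in V$ is safe. At the states of
$C_H(s)$ the move played is that of~$\pi$. Following the paths from $s$, we
see that the chain reaches all of $C_H(s)$ and never leaves it. So
$V=C_H(s)$, and this set is closed and strongly connected under~$P_\pi$. This
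is~(a).

Suppose instead that no state of $V$ is safe. Every state of $V$ is visited
infinitely often, so the pointers make \pmax\ play all his actions in~$V$.
Hence $V$ is a trap, and $H$ contains all transitions of $G_\pi$ from~$V$. In
particular $H_\pi$ agrees on $V$ with the graph of $P_\pi$. Therefore settled
means recurrent, and the states of a symmetric recurrent class in $V$ would
be safe. This is~(b).
\end{proof}

\begin{lemma}\label{estimate}
Let $\varphi$ be a function on the moves. Suppose that
$g(s)=\varphi(s,\pi(s))$ is constant on each recurrent class of $P_\pi$ and
that $g(s^*)=-g(s)$. If \pmin\ follows $\pi$, then, from any initial state,
\[
\E\max_{t\le T}\Bigl|\sum_{i<t}\varphi(e_i)\Bigr|
\]
is $O(1)$ under either rule if the arena is balanced, and is $O(\sqrt T)$
under Rule~2 if the arena is weakly balanced.
\end{lemma}

\begin{proof}
We may assume $|\varphi|\le1$. Let $\zeta$ be the first time at which a round
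starts in a recurrent configuration, and let $\nu$ be the number of earlier
rounds. We first prove that $\E\zeta<\infty$.

Let $\delta$ be the least positive transition probability and $N$ the number
of configurations. Cut each wait at $s$ into \emph{loops}, each ending with a
return to $s$ or with a new transition. During a loop the play is in
$C_H(s)$, from where $P_\pi$ can return to $s$ in at most $|S|$ moves. So the
expected length of a loop, given the past, is at most
$\Lambda=|S|\delta^{-|S|}$. A wait either enlarges $H$ or ends in the
configuration in which it began.

From any configuration there is a path of $Q$, of length at most $N$, to a
recurrent one. As long as no wait enlarges $H$, each ordinary move follows
this path with probability at least~$\delta$. Hence, from the start of any
round, with probability at least $\delta^N$ either $H$ grows or $\zeta$ is
reached within $N$ rounds. Since $H$ can grow only a bounded number of times,
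$\Pr(\nu\ge j)$ decays exponentially in~$j$. The $j$-th round contains at
most $j$ loops, so
\[
\E\zeta\le\sum_{j\ge1}\Pr(\nu\ge j)\,(1+j\Lambda)<\infty.
\]

The moves before $\zeta$ contribute at most $\zeta$ to our sum. If the class
reached at time $\zeta$ is of type~(a), then from that time both players
follow $\pi$ in a symmetric recurrent class. There $g$ is constant and equal
to $-g$, so the later moves contribute nothing. In a balanced arena type~(b)
cannot occur, and this proves the first bound.

It remains to bound the contribution of the $T$ moves following $\zeta$ when
the arena is weakly balanced, the rule is Rule~2, and the class is of
type~(b). Now no wait enlarges $H$, so the configurations at the starts of
the rounds evolve by $Q$ inside the class. Let $\rho$ be the number of rounds
that start during these $T$ moves.

The trap $V$ contains recurrent states $c$ and $c^*$ of $P_\pi$, and they are
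settled and not safe. Cut the sequence of rounds after $\zeta$ into
\emph{sweeps}, ending a sweep as soon as it includes a round started at $c$
and a round started at~$c^*$. The expected number of rounds in a sweep, given
the past, is bounded by a constant. Each sweep increases
$\min(k(c),k(c^*))$, because a counter that still equals the old minimum is
increased when a round starts at its state. Therefore the first $j$ sweeps
include $j$ waits with pairwise different numbers of loops, and they last at
least $j^2/2$ moves. Taking $j=\lceil\sqrt{2T}\rceil$ we get
\[
\E\rho=O(\sqrt T).
\]
This accounts for the ordinary moves.

For the waits, fix any moment within the $T$ moves. For a recurrent state $s$
of $P_\pi$, let $x(s)$ be the number of loops at $s$ completed since $\zeta$,
and let $y(s)$ be the number of moves made in waits at $s$ since~$\zeta$. A
wait at $s$ stays in the recurrent class of $s$, so the waits contribute
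\begin{equation}\label{waits}
\sum_s g(s)\,y(s)=\frac12\sum_s g(s)\bigl(y(s)-y(s^*)\bigr).
\end{equation}
Let $k_0$ be the counters at time $\zeta$, and write $\Delta(k)=k(k+1)/2$.
Then
\[
0\le\Delta(k(s))-\Delta(k_0(s))-x(s)\le k(s).
\]
All counters are at most $\zeta+\rho$, and the counters of mirror states
never differ by more than one. It follows that
$|x(s)-x(s^*)|\le3(\zeta+\rho)$.

The lengths of the successive loops at $s$ after $\zeta$ are independent, and
distributed as the return time to $s$ in~$P_\pi$. If there are only finitely
many loops, we continue the sequence with independent copies. The return time
has finite variance, and its mean $\lambda(s)$ equals $\lambda(s^*)$. Let
$Z(s)$ be the largest distance between the sum of the first $i$ lengths and
$i\lambda(s)$, for $i\le T+1$. Doob's maximal inequality gives
$\E Z(s)=O(\sqrt T)$. Since $y(s)$ lies between the sums of the first $x(s)$
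and of the first $x(s)+1$ lengths,
\[
|y(s)-y(s^*)|\le\lambda(s)\bigl(3(\zeta+\rho)+1\bigr)+Z(s)+Z(s^*).
\]
The right hand side does not depend on the chosen moment, and its expectation
is $O(\sqrt T)$. By \eqref{waits} we are done.
\end{proof}

We return to an arbitrary opponent. He decides when each thread is suspended
and resumed, and he may abandon a thread just when chance has favoured him.
For this reason we separate the effect of chance from the rest, and treat it
as one martingale running through all the threads.

\begin{lemma}\label{upper}
In a balanced arena, $\sigma_1$ and $\sigma_2$ draw and have bounded loss.
Moreover, under either of them, the set of moves played infinitely often is
almost surely symmetric. In a weakly balanced arena, $\sigma_2$ draws and has
loss $O(\sqrt T)$.
\end{lemma}

\begin{proof}
We generate the play as follows. For each policy $\pi$ and each move $e$,
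draw in advance an independent sequence of samples of $p(\cdot\mid e)$, and
use the $j$-th sample when $e$ is played for the $j$-th time in thread~$\pi$.
The rules are deterministic, so the samples of $\pi$ and a starting state $s$
determine an infinite path $\omega_{\pi,s}$, distributed as in
Lemma~\ref{estimate}. By Lemma~\ref{threads}, whatever \pmin\ does, thread
$\pi$ is an initial segment of $\omega_{\pi,s}$ for some~$s$.

In a balanced arena, almost surely, every $\omega_{\pi,s}$ ends by following
$\pi$ in a symmetric recurrent class, all of whose states it visits
infinitely often. There are finitely many threads, so the claim on the moves
played infinitely often follows.

Fix an antisymmetric reward $r$, and put $r_\pi(s)=r(s,\pi(s))$. For a
stochastic matrix $P$, the whole space is the direct sum of the kernel and
the image of $I-P$. Thus we can write
\[
r_\pi=g_\pi+(I-P_\pi)h_\pi,\qquad
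g_\pi=\lim_{j\to\infty}\frac1j\sum_{i<j}P_\pi^i\,r_\pi.
\]
The function $g_\pi$ is constant on recurrent classes, and
$g_\pi(s^*)=-g_\pi(s)$. For a move $e=(s,a)$ define
\[
\bar h_\pi(e)=\sum_u p(u\mid e)\,h_\pi(u),\qquad
\varphi_\pi(e)=r(e)+\bar h_\pi(e)-h_\pi(s).
\]
Then $\varphi_\pi(s,\pi(s))=g_\pi(s)$, so Lemma~\ref{estimate} applies
to~$\varphi_\pi$. If $e_t$ has label $\pi$, we have
\[
r(e_t)=\varphi_\pi(e_t)+\bigl[h_\pi(s_t)-h_\pi(s_{t+1})\bigr]
+\bigl[h_\pi(s_{t+1})-\bar h_\pi(e_t)\bigr].
\]
Sum this over $t<T$. The last terms form a martingale $M_T$ with mean zero
and bounded increments, because the label of $e_t$ is fixed before $s_{t+1}$
is drawn. The middle terms telescope along each thread, by
Lemma~\ref{threads}. Consequently
\[
|R_T-M_T|\le2\sum_\pi\|h_\pi\|_\infty+\Phi_T,
\]
where $\Phi_T$ is the sum, over all $\pi$ and $s$, of the largest absolute
value of a partial sum of $\varphi_\pi$ along the first $T$ moves
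of~$\omega_{\pi,s}$.

By Lemma~\ref{estimate}, $\E\Phi_T$ is $O(1)$ or $O(\sqrt T)$ in the
respective cases. The same then holds for $|\E R_T|$, uniformly in the
initial state and in the strategy of \pmin. As $\E R_T$ is linear in $r$,
applying this to a basis of the antisymmetric rewards bounds the loss.

Finally, $M_T/T\to0$ almost surely. Also $\sum_j2^{-j}\,\E\Phi_{2^j}<\infty$
and $\Phi_T$ is non-decreasing, so $\Phi_T/T\to0$ almost surely. Hence the
strategy draws.
\end{proof}

\begin{lemma}\label{lower}
In an arena that is weakly balanced and not balanced,
$\inf_\sigma L(\sigma,T)=\Omega(\sqrt T)$, and no finite memory strategy is
optimal for all antisymmetric rewards.
\end{lemma}

\begin{proof}
Take a policy $\pi$ and a trap $B$ of $\pi$ with no symmetric recurrent
class. Call \emph{deviation} a move of \pmax\ that does not follow~$\pi$. The
idea is that \pmax\ cannot deviate often, since deviations may be charged
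for. But if he deviates rarely then his position is predictable, and \pmin\
can profit by choosing when to stop following~$\pi$.

Let $r_0$ be $-1$ on the deviations, $1$ on their mirror images, and $0$
elsewhere. For a recurrent class $C\subseteq B$ of $P_\pi$, let $r_C$ be $-1$
on the moves from $C$, $1$ on the moves from $C^*$, and $0$ elsewhere, and
let $R^C_t$ be its partial sums. These rewards are antisymmetric, and by
Lemma~\ref{upper} they and their opposites give all states the value~$0$. In
a finite Markov decision process, the optimal expected total reward over $t$
moves differs from $t$ times the optimal mean payoff by a bounded amount
\cite[Section~9.4]{Put94}. So there is a constant $K$ such that, for each of
the rewards $\pm r_C$, an optimal positional strategy of \pmin\ concedes at
most $K$ in expectation, from any state and over any number of moves.

Fix $\sigma$ and $T$, and put $L=L(\sigma,T)$. Probabilities and expectations
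refer to the play of $\sigma$ against $\pi$ from a fixed state of~$B$. The
reward $r_0$ shows that the expected number of deviations before time $T$ is
at most~$L$. Let
\[
J=\lfloor8L\rfloor+1,\qquad \ell=\lfloor T/(2J)\rfloor.
\]
Among $J$ disjoint intervals of $2\ell$ moves before time $T$, there is one,
say $[t-\ell,t+\ell)$, that contains a deviation with probability less
than~$1/8$. Choose $\ell_0\ge1$ such that, after $\ell_0$ steps from any
state, $P_\pi$ is in a transient state with probability at most~$1/8$.
Suppose that $\ell\ge\ell_0$. Then the event $F$, that the interval contains
no deviation and $s_t$ is recurrent for $P_\pi$, has probability at
least~$3/4$.

For each $C$ we compare two strategies of \pmin. With the reward $r_C$, he
follows $\pi$ until time $t+\ell$ if $s_t\in C$, and until time $t$
otherwise, and then plays optimally. With the reward $-r_C$, he follows $\pi$
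until time $t$, and then plays optimally. By the definition of $L$,
\[
\E R^C_t+\E\bigl[1_{s_t\in C}\,(R^C_{t+\ell}-R^C_t)\bigr]+K\ge-L,
\qquad -\E R^C_t+K\ge-L.
\]
Adding these inequalities and summing over $C$, we obtain
\[
\E\sum_C1_{s_t\in C}\,(R^C_t-R^C_{t+\ell})\le2|S|(L+K).
\]
The variable on the left equals $\ell$ on $F$ and is at least $-\ell$
elsewhere, so its expectation is at least~$\ell/2$. In any case, therefore,
$\ell\le\max(\ell_0,4|S|(L+K))$, and
\[
T<2J(\ell+1)=O\bigl((L+1)^2\bigr)
\]
with a constant independent of~$\sigma$. This is the first claim.

Now let $\sigma$ have finite memory, with possibly random actions and
updates. Against $\pi$, the state and the memory form a finite Markov chain.
Almost surely, then, the deviations either stop or have a positive limiting
frequency. If the latter has positive probability, $\sigma$ is not optimal
for~$r_0$. Otherwise the play almost surely ends in a recurrent class of
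$P_\pi$. Let $C$ be a class in which it ends with probability $q>0$. Let
\pmin\ follow $\pi$ forever if $s_t\in C$, and otherwise switch at time $t$
to an optimal strategy for~$r_C$. The expected mean payoff for $r_C$ is at
most $-q+o(1)$ as $t\to\infty$, so $\sigma$ is not optimal for~$r_C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
A balanced arena is in case~(i), by Lemma~\ref{upper}. An arena that is
weakly balanced and not balanced is in case~(ii), by Lemmas~\ref{upper}
and~\ref{lower}. In any other arena some policy $\pi$ has a trap $B$ disjoint
from~$B^*$. Give reward $-1$ to the moves from $B$, reward $1$ to the moves
from $B^*$, and $0$ to the rest. By following $\pi$, \pmin\ keeps forever in
$B$ a play that starts there, and \pmax\ does the same with~$B^*$. This is
case~(iii). The three rates of loss exclude each other, and being balanced or
weakly balanced is a property of the graph.
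\end{proof}

The automaton is also of use when interests are not opposed. Like tit-for-tat
in the prisoner's dilemma, it makes full cooperation the best course for a
selfish opponent.

\begin{corollary}
Consider a symmetric arena in which every $P_\pi$ has one recurrent class.
Let $f$ be any reward, and let a move $e$ pay $f(e)$ to \pmax\ and $f(e^*)$
to \pmin, each player now maximizing his own expected mean payoff. Let $W$ be
the largest expected mean payoff of $f(e)+f(e^*)$ that the players can attain
together. Then \pmin\ has a best reply to $\sigma_1$, and every best reply
gives each player~$W/2$.
\end{corollary}

\begin{proof}
The arena is balanced and $f(e)-f(e^*)$ is antisymmetric. So, against
$\sigma_1$, the mean payoff of each player is almost surely half the mean
payoff of $f(e)+f(e^*)$. It suffices to show that \pmin\ can obtain~$W/2$.
The problem of the two cooperating players is a Markov decision process on
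the pairs $\{s,s^*\}$, whose positional strategies are the policies. Hence
some policy $\pi$ attains $W$, and $W$ is the average of $f(e)+f(e^*)$ under
the unique stationary distribution of~$P_\pi$. Let \pmin\ follow~$\pi$. By
Lemma~\ref{upper} the moves played infinitely often form a symmetric set, so
\pmax\ eventually follows $\pi$ too, and the total mean payoff is~$W$.
\end{proof}

The bound on the loss in case~(i) has a term for each policy, so it can be
exponential in the number of states. Exponential growth cannot be avoided,
even by a player who knows the arena.

\begin{proposition}
For every $n\ge2$ there is a balanced arena with $4n+4$ states, at most two
actions per state, and deterministic transitions, in which every strategy
$\sigma$ has $\sup_TL(\sigma,T)\ge2^{n-2}$.
\end{proposition}

\begin{proof}
The states are the triples $(i,\epsilon,\eta)$ with $0\le i\le n$ and
$\epsilon,\eta=\pm1$. \pmax\ owns those with $\epsilon=1$, and the involution
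changes both signs. For $i\ge1$ there are two actions, leading to
$(i-1,\epsilon,\eta)$ and to $(i-1,-\epsilon,\eta)$. The only action at
$(0,\epsilon,\eta)$ leads to $(n,-\eta,-\eta)$. Every cycle passes through
$(n,1,1)$, so the arena is balanced. A play from this state consists of laps
of $n+1$ moves, begun alternately by \pmax\ and by \pmin.

For $x\in[-1,1]$, give reward $\epsilon x$ to the moves at level $0$, and
$-\epsilon2^{-i}$ to the moves at level $i\ge1$. For the owner of a state at
level $i$, the rest of the lap has value $v_i(x)$, where
\[
v_0(x)=x,\qquad v_i(x)=|v_{i-1}(x)|-2^{-i}.
\]
So $v=v_n$ is a sawtooth, whose slope jumps from $-1$ to $1$ at each point of
the set $X$ of odd multiples of $2^{1-n}$ in $(-1,1)$.

Suppose that $L=\sup_TL(\sigma,T)$ is finite. Let $\psi_j(x)$ be the largest
expected amount that \pmin\ can win from $\sigma$ in the first $j$ laps. It
is a supremum of affine functions of $x$, hence convex. Also $\psi_0=0$ and
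$\psi_j\le L$. Since \pmin\ can extend any strategy by playing the next lap
optimally,
\[
\psi_{2j}\le\psi_{2j+1}+v\le\psi_{2j+2}.
\]
Therefore $\psi_{2j}$ increases to a convex function $\psi$ with
$0\le\psi\le L$, and $\psi_{2j+1}$ converges to $\psi-v$, which is then convex
as well. It follows that the slope of $\psi$ jumps by at least $2$ at each
point of $X$, and
\[
2L\ge\psi(-1)-2\psi(0)+\psi(1)\ge\sum_{x\in X}2(1-|x|)=2^{n-1}.\qedhere
\]
\end{proof}

We end with the computational side of Mamino's remark. The table can be
stored as a tree whose nodes are created when first needed, with the memories
of the threads at the leaves. Then $\sigma_1$ and $\sigma_2$ need no
preprocessing, and the $t$-th move takes time polynomial in $\log t$ and in
the size of the signature. It involves a few lookups in the tree, a search in
a graph, and the update of some counters; no game and no linear program is
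ever solved. The tree itself, however, can grow to exponential size. We do
not know whether an automaton with the properties of $\sigma_1$ can do with
polynomially many bits of memory.

\begin{thebibliography}{BBCFK11}

\bibitem[AC25]{AC25} D.~Ablin and A.~Cohen, \emph{Playing Markov games
without observing payoffs}, arXiv:2509.00179, 2025.

\bibitem[AM09]{AM09} D.~Andersson and P.~B.~Miltersen, \emph{The complexity
of solving stochastic games on graphs}, ISAAC 2009.

\bibitem[ACIT26]{ACIT26} A.~Asadi, K.~Chatterjee, R.~Ibsen-Jensen and
P.~Totzke, \emph{Approximating the values of concurrent stochastic games in
polynomial time}, arXiv:2612.28612, 2026.

\bibitem[Bla56]{Bla56} D.~Blackwell, \emph{An analog of the minimax theorem
for vector payoffs}, Pacific J. Math. 6 (1956).

\bibitem[BG20]{BG20} G.~Bodwin and O.~Grossman, \emph{Strategy-stealing is
non-constructive}, ITCS 2020.

\bibitem[BEGM10]{BEGM10} E.~Boros, K.~Elbassioni, V.~Gurvich and K.~Makino,
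\emph{A pumping algorithm for ergodic stochastic mean payoff games with
perfect information}, IPCO 2010.

\bibitem[BBCFK11]{BBCFK11} T.~Br\'azdil, V.~Bro\v{z}ek, K.~Chatterjee,
V.~Forejt and A.~Ku\v{c}era, \emph{Two views on multiple mean-payoff
objectives in Markov decision processes}, LICS 2011.

\bibitem[CD16]{CD16} K.~Chatterjee and L.~Doyen, \emph{Perfect-information
stochastic games with generalized mean-payoff objectives}, LICS 2016.

\bibitem[DZ26]{DZ26} D.~Dorfman and U.~Zwick, \emph{Strategy recovery for
mean-payoff games is as hard as solving them from scratch},
arXiv:2610.25188, 2026.

\bibitem[DOS14]{DOS14} P.~Duersch, J.~Oechssler and B.~C.~Schipper,
\emph{When is tit-for-tat unbeatable?}, Internat. J. Game Theory 43 (2014).

\bibitem[FKT10]{FKT10} M.~Feldman, A.~Kalai and M.~Tennenholtz,
\emph{Playing games without observing payoffs}, Innovations in Computer
Science 2010.

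\bibitem[Gil57]{Gil57} D.~Gillette, \emph{Stochastic games with zero stop
probabilities}, Contributions to the Theory of Games III, Princeton
University Press, 1957.

\bibitem[GK23]{GK23} H.~Gimbert and E.~Kelmendi, \emph{Submixing and
shift-invariant stochastic games}, Internat. J. Game Theory 52 (2023).

\bibitem[GZ05]{GZ05} H.~Gimbert and W.~Zielonka, \emph{Games where you can
play optimally without any memory}, CONCUR 2005.

\bibitem[Kop06]{Kop06} E.~Kopczy\'nski, \emph{Half-positional determinacy of
infinite games}, ICALP 2006.

\bibitem[LL69]{LL69} T.~M.~Liggett and S.~A.~Lippman, \emph{Stochastic games
with perfect information and time average payoff}, SIAM Review 11 (1969).

\bibitem[Mam15]{Mam15} M.~Mamino, \emph{Strategy recovery for stochastic mean
payoff games}, arXiv:1506.04641, 2015.

\bibitem[Mil06]{Mil06} E.~Milman, \emph{Approachable sets of vector payoffs
in stochastic games}, Games Econom. Behav. 56 (2006).

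\bibitem[Put94]{Put94} M.~L.~Puterman, \emph{Markov Decision Processes:
Discrete Stochastic Dynamic Programming}, Wiley, 1994.

\bibitem[SS93]{SS93} N.~Shimkin and A.~Shwartz, \emph{Guaranteed performance
regions in Markovian systems with competing decision makers}, IEEE Trans.
Automat. Control 38 (1993).

\end{thebibliography}

\end{document}
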